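# Replicable Learning under Tsybakov Noise: Faster Rates and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner is replicable if two runs on independent labeled samples return the same classifier. When the runs share unlabeled data, agnostic learning of a class of VC dimension $d$ takes about $d^2$ labels. Bounds of order $d^{3/2}$ have been obtained only for noiseless labels. We determine the optimal rate between these two cases under the Tsybakov Noise Condition (TNC), in all parameters and up to logarithmic factors. For fixed accuracy and replicability, and noise exponent $\tau\in(0,1]$, the worst-case number of labels is $\tilde\Theta(d^{\min\{2,\,1/2+1/\tau\}})$. Bounded noise therefore preserves the exponent $3/2$, and the quadratic cost returns exactly at $\tau=2/3$. Our learner lets each candidate "student" choose its own "teacher". The noise condition makes all these teachers agree, so the students' scores vary little between samples.

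## 1 Introduction

Replicability (Impagliazzo et al., 2022) formalizes the demand that an experiment can be repeated. Two teams who use the same random seed, but collect their own data, should obtain exactly the same model. This lets one team check the other's result without seeing its data.

The guarantee is expensive. Some VC classes cannot be learned replicably at all (Bun et al., 2023). Hopkins et al. (2025) showed that a shared *unlabeled* sample removes this obstacle. However, agnostic learning to excess risk $\alpha$, with probability $\rho$ of a mismatch, still takes $\tilde\Theta(d^2/(\rho^2\alpha^2))$ labels.

Noiseless labels can be cheaper. Larsen et al. (2026) found a realizable problem with a known marginal whose cost grows as $d^{3/2}$, and Zhang (2026) gave a general realizable learner for known marginals. These results leave a gap: **does label noise force the quadratic cost, and if so, how much noise does it take?** To our knowledge, the answer was unknown even when each label is flipped with probability at most $0.1$.

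We answer the question with an idea from the analysis of private teacher ensembles by Liu et al. (2021). Under TNC, accurate teachers agree with the best classifier $h^*$, even though they often disagree with the labels. A student compared with a teacher on public data therefore faces an almost noiseless problem. We use this idea as follows.

> **Students who choose their teachers**
> 1. Use the shared unlabeled data to list finitely many students.
> 2. For each student, find the teacher that best balances its own training error against its disagreement with that student.
> 3. Score the student by this balance and by its own training error.
> 4. Use the shared seed to sample a student with a good score.

**Table 1.** Number of labels for excess risk $\alpha$. Here $Q=\sqrt d/\rho$. Logarithms and the TNC constant are omitted.

| Noise | Hopkins et al. (2025) | This paper (upper and lower bounds) |
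|---|---|---|
| Bounded, $\tau=1$ | at most $d^2/(\rho^2\alpha^2)$ | $d^{3/2}/(\rho\alpha)$ |
| $2/3<\tau<1$ | at most $d^2/(\rho^2\alpha^2)$ | $d\min\{(Q/\alpha)^{(2-\tau)/\tau},\,(Q^{3/2}/\alpha)^{2-\tau}\}$ |
| $0<\tau\le2/3$ | at most $d^2/(\rho^2\alpha^2)$ | $d^2/(\rho^2\alpha^{2-\tau})$ |
| Agnostic | $d^2/(\rho^2\alpha^2)$, tight | – |

The last column requires replicability on distributions that satisfy TNC. Section 4.3 treats replicability on all distributions.

**Summary of results.**

1. We give a proper replicable learner for every VC class with the rates in Table 1 (Theorem 4).
2. We prove matching lower bounds, including the dependence on the TNC constant. They hold for improper learners that know the marginal (Theorem 11).
3. We show that the optimal dependence on $d$ and $\alpha$, for fixed $\rho$, is the same if replicability must also hold when TNC fails (Theorem 15).

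**Motivation and applicability.** The model fits situations where unlabeled examples can be published, while labels are costly, confidential and imperfect. It also covers a known marginal, since the shared seed can then generate the unlabeled sample. Our results concern sample size. The learner takes the noise parameters as input and is not computationally efficient in general.

## 2 Related Work

We discuss the closest results and the sources of our techniques.

### 2.1 The Sample Complexity of Replicable Learning

Bun et al. (2023) established the quadratic cost of agnostic replicable learning for finite classes. Hopkins et al. (2025) introduced the model with shared unlabeled data, under the name *semi-replicability*.

In the realizable case, Larsen et al. (2026) proved a lower bound of $\tilde\Omega(d^{3/2}/\alpha)$ for products of cyclic intervals, and an upper bound of $\tilde O(d^{3/2}/(\rho\alpha))$ for that instance. Our lower bound uses their class and their plan of comparing the most likely outputs at neighboring targets. We add a noise profile, repeat the shift to capture the dependence on $\rho$, and replace their spectral calculation by a test function.

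Zhang (2026) settled the distribution-free realizable problem for finite classes. The known-marginal learner in that paper corrects a preliminary classifier, and the variance of the correction is governed by that classifier's mistakes. With label noise, even $h^*$ can be wrong on a constant fraction of examples, so we need another source of small variance.

### 2.2 Teachers, Students and Private Learning

Teacher ensembles were proposed by Papernot et al. (2017). The use of TNC to obtain stability through agreement with $h^*$ is due to Liu et al. (2021), who do not consider replicability.

We also use covers built from public data (Alon et al., 2019), exponential weights (McSherry and Talwar, 2007), and correlated sampling (Ghazi et al., 2021; Bun et al., 2023). Li et al. (2024) use a score of the form "error plus disagreement, minimized over the class" in private agnostic learning. Here the relative weight of the two terms is tuned to the noise, and the main task is to bound the score's fluctuations.

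### 2.3 Noise Conditions and Concentration

TNC goes back to Mammen and Tsybakov (1999). Without replicability, the optimal excess risk is about $(d/n)^{1/(2-\tau)}$; see Massart and Nédélec (2006) and Hanneke et al. (2026). Applying the Efron–Stein inequality to an exponential is a classical device (Boucheron et al., 2013, Chapter 3).

## 3 Preliminaries

### 3.1 Symbols and Notations

Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ have VC dimension at most $d\ge1$, with the usual measurability assumptions. For a distribution $\mathcal D$ on $\mathcal X\times\{0,1\}$, write

$$\mathtt{Err}(h)=\mathbb P(h(x)\ne y),\qquad \mathtt{Dis}(h,g)=\mathbb P(h(x)\ne g(x)).$$

Let $h^*$ minimize $\mathtt{Err}$ over $\mathcal H$. The excess risk is $\mathcal E(h)=\mathtt{Err}(h)-\mathtt{Err}(h^*)$, and it satisfies $\mathcal E(h)\le\mathtt{Dis}(h,h^*)$.

The learner receives a labeled sample $S=(z_1,\dots,z_n)\sim\mathcal D^n$ and an independent unlabeled sample $U$ from the marginal. We write $\widehat{\mathtt{Err}}$ for error on $S$ and $\widehat{\mathtt{Dis}}$ for disagreement on $U$. Total variation distance is $\mathrm{TV}$. The constants $c,C,C_0,C_1$ are positive and universal.

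### 3.2 Replicability

**Definition 1 (Replicability with shared unlabeled data).** Let $\xi$ consist of $U$ and the learner's random seed. A learner $\mathcal A$ is $\rho$-replicable on $\mathcal D$ if, for independent $S,S'\sim\mathcal D^n$,

$$\mathbb P\big(\mathcal A(S;\xi)\ne\mathcal A(S';\xi)\big)\le\rho .$$

**Lemma 2 (Correlated sampling; Kleinberg and Tardos, 2002; Holenstein, 2007).** For each finite set, there is a procedure that takes a distribution $P$ on the set and a random seed, and returns a draw from $P$. With a common seed, its outputs on $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$.

### 3.3 The Tsybakov Noise Condition

**Definition 3 (TNC).** Let $\tau\in(0,1]$ and $\eta\ge1$. The distribution satisfies $(\tau,\eta)$-TNC if

$$\mathtt{Dis}(h,h^*)\le\eta\,\mathcal E(h)^\tau\quad\text{for all }h\in\mathcal H. \tag{1}$$

This form is also called the Bernstein class condition. The classical form is stronger: $h^*$ is the Bayes classifier, and (1) holds for every classifier. Our upper bounds assume only Definition 3, and our lower bounds hold under the classical form.

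## 4 Main Results

Define

$$Q=\frac{\sqrt d}{\rho},\qquad \epsilon_n=\Big(\frac{\eta d}{n}\Big)^{\frac1{2-\tau}},\qquad r_n=\eta\,\epsilon_n^\tau .$$

Up to logarithms, $\epsilon_n$ and $r_n$ are the usual bounds on the excess risk of empirical risk minimization and on its disagreement with $h^*$. We show that the optimal replicable rate is

$$\mathcal R(d)=\min\Big\{1,\ \ Q\sqrt{d/n},\ \ Q^{\frac2{2-\tau}}\epsilon_n,\ \ Q^{3/2}\epsilon_n,\ \ Q\,r_n\Big\}. \tag{2}$$

Section 4.1 proves the upper bound and Section 4.2 the lower bound. Section 4.3 extends replicability to all distributions.

### 4.1 Improved Learning Bounds under TNC

**Theorem 4 (Upper bound).** Let $n\ge d$ and $\rho,\beta\in(0,1/2)$. Put

$$\gamma=\min\{\rho,\beta\}/100,\qquad D=d\ln(en/d)+\ln(1/\gamma).$$

There is a proper learner that uses $n$ labeled and $n$ shared unlabeled examples and has the following property. On every distribution satisfying $(\tau,\eta)$-TNC, it is $\rho$-replicable, and with probability at least $1-\beta$ its excess risk is at most $C\,\mathcal R(D)$. Here $\mathcal R(D)$ is (2) with $d$ replaced by $D$ throughout.

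**Remark 5 (Bounded noise).** Suppose the Bayes classifier is in $\mathcal H$ and $|2\mathbb E[y\mid x]-1|\ge1/\eta$ everywhere. Then $\tau=1$, and the number of labels is

$$\tilde O\Big(\min\Big\{\frac{\eta^2d^{3/2}}{\rho\alpha},\ \frac{\eta\,d^{7/4}}{\rho^{3/2}\alpha},\ \frac{d^2}{\rho^2\alpha^2}\Big\}\Big).$$

The hard distributions in Section 4.2 satisfy this pointwise condition when $\tau=1$. All three regimes are therefore tight.

> **Algorithm 1.** Input: $S$, $U$, and parameters $\epsilon,r,K$.
> 1. By a fixed rule, form $G\subseteq\mathcal H$ with one representative of each labeling of $U$.
> 2. For each student $g\in G$, compute
> $$F(g)=\min_{h\in G}\Big\{\frac{\widehat{\mathtt{Err}}(h)}{\epsilon}+\frac{\widehat{\mathtt{Dis}}(h,g)}{4r}\Big\}.$$
> Call any minimizer a *teacher* of $g$.
> 3. Define a distribution on $G$ by
> $$P_S(g)\ \propto\ \exp\Big(-\frac DK\,F(g)-\frac{D}{K^{3/2}}\cdot\frac{\widehat{\mathtt{Err}}(g)}{\epsilon}\Big).$$
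> 4. Return a draw from $P_S$, using Lemma 2 and the shared seed.

Theorem 4 follows from three settings of the parameters in the next statement.

**Proposition 6 (Guarantee of Algorithm 1).** Let $0<\epsilon\le r$ and $K\ge1$. Suppose that

$$\mathtt{Dis}(h,h^*)\le r\big(1+\mathcal E(h)/\epsilon\big)\quad\text{for all }h\in\mathcal H, \tag{3}$$

and that, for a sufficiently large $C_1$,

$$\frac{n\epsilon^2}{r}\ \ge\ C_1D\max\Big\{1,\frac{D}{\rho^2K^2}\Big\}. \tag{4}$$

Then Algorithm 1 is $\rho$-replicable. With probability at least $1-\beta$, its excess risk is at most $\min\{7K^{3/2}\epsilon,\ 40Kr\}$.

The proof rests on two facts. First, every teacher is within $O(r)$ of $h^*$, however far away its student is. Second, a minimum over such teachers fluctuates very little. The minimum is biased by overfitting, but the bias is the same in both runs and does not harm replicability.

We work with the normalized quantities

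$$u(h)=\frac{\mathcal E(h)}\epsilon,\quad \hat u(h)=\frac{\widehat{\mathtt{Err}}(h)-\widehat{\mathtt{Err}}(h^*)}\epsilon,\quad v(h)=\frac{\mathtt{Dis}(h,h^*)}r,\quad \hat v(h)=\frac{\widehat{\mathtt{Dis}}(h,h^*)}r .$$

Let $N(h)$ be the number of examples in $S$ on which $h$ and $h^*$ disagree. Let $g^*\in G$ be the representative of $h^*$, so that $\hat v(g^*)=0$.

Call $U$ and $S$ *good* if they satisfy the standard deviation bounds of Lemma 16 in Appendix B. Each fails to be good with probability at most $\gamma$.

**Lemma 7 (All teachers agree with $h^*$).** Assume (3) and (4), and let $U$ and $S$ be good. Put $\Phi(g)=F(g)-\widehat{\mathtt{Err}}(h^*)/\epsilon$. Then every teacher belongs to

$$G_0=\{h\in G: v(h)\le10\}.$$

Moreover, $\Phi(g^*)\le\hat u(g^*)\le1$, and every $g\in G$ satisfies

$$\hat u(g)\ge\frac{3u(g)-2}{4},\qquad \Phi(g)\ge\frac{v(g)-11}{8},\qquad N(g)\le nr\,(2v(g)+1).$$

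*Proof.* Condition (3) says that $v\le1+u$. Condition (4) gives $Dr/(n\epsilon^2)\le1/C_1$, and hence $D/n\le\epsilon/C_1\le r/C_1$. For large $C_1$, Lemma 16 therefore gives, on all of $G$,

$$|\hat u-u|\le C_0\Big(\sqrt{\frac v{C_1}}+\frac1{C_1}\Big)\le\frac{1+v}4\le\frac{2+u}4,$$

$$\hat v\le2v+1,\qquad v\le2\hat v+1,\qquad N\le nr(2v+1).$$

It also gives $\mathtt{Dis}(g^*,h^*)\le C_0D/n\le\epsilon/4$. Thus $u(g^*)\le1/4$ and $\hat u(g^*)\le1$. Taking $h=g^*$ in the definition of $F$ shows $\Phi(g^*)\le\hat u(g^*)$.

For every $h\in G$, the inequalities above imply

$$\hat u(h)-\frac{\hat v(h)}4\ \ge\ \frac{3u(h)-2}4-\frac{2u(h)+3}4\ =\ \frac{u(h)-5}4. \tag{5}$$

Let $h$ be a teacher of $g$. Comparing $h$ with $g^*$ and using the triangle inequality,

$$\hat u(h)\le\hat u(g^*)+\frac{\widehat{\mathtt{Dis}}(g^*,g)-\widehat{\mathtt{Dis}}(h,g)}{4r}\le1+\frac{\hat v(h)}4 .$$

By (5), $u(h)\le9$, so $v(h)\le10$. The triangle inequality and (5) also give

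$$\Phi(g)\ge\hat u(h)+\frac{\hat v(g)-\hat v(h)}4\ge-\frac54+\frac{v(g)-1}8 .\qquad\blacksquare$$

**Lemma 8 (The student is accurate).** Under the conditions of Lemma 7, $P_S(G_1)\ge1-\gamma$, where

$$G_1=\{g\in G:\ u(g)\le7K^{3/2},\ v(g)\le40K\}.$$

*Proof.* We have $P_S\propto e^{-W}$ for $W=DK^{-1}\Phi+DK^{-3/2}\hat u$. Since $K\ge1$, Lemma 7 gives $W(g^*)\le2D$ and

$$W(g)\ge D\Big(\frac{v(g)}{8K}+\frac{3u(g)}{4K^{3/2}}-2\Big).$$

Both $u$ and $v$ are nonnegative, so $W(g)\ge3D$ outside $G_1$. Hence $P_S(G\setminus G_1)\le|G|e^{-D}$, which is at most $\gamma$ by Sauer's lemma. ∎

The sets $G_0$ and $G_1$ depend on $U$ and $\mathcal D$, but not on $S$. Both contain $g^*$ when $U$ is good. We now compare $P_S$ with a distribution that does not depend on $S$.

**Lemma 9 (The sampling distribution is stable).** Assume (3) and (4), and fix a good $U$. There is a distribution $\bar P$ on $G$ such that

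$$\mathbb E_S\,\mathrm{TV}(P_S,\bar P)\le\rho/10+2\gamma .$$

*Proof.* **Step 1: Truncation.** For $z=(x,y)$, let $\Delta_h(z)=\mathbb 1(h(x)\ne y)-\mathbb 1(h^*(x)\ne y)$. It lies in $\{-1,0,1\}$ and is nonzero exactly when $h(x)\ne h^*(x)$. Let $T_t(h)$ be the sum of the first $\lfloor t\rfloor$ nonzero terms of $\Delta_h(z_1),\dots,\Delta_h(z_n)$, or of all of them if there are fewer.

A superscript $(i)$ means that $z_i$ is replaced by an independent copy $z_i'$, and $\mathbb E'$ averages over these copies. The replacement changes $T_t(h)$ by at most $2$. It changes nothing unless $z_i$ supplies one of the summed terms or $\Delta_h(z_i')\ne0$. Therefore, for every $S$ and every $h$,

$$\sum_{i=1}^n\mathbb E'\big(T_t^{(i)}(h)-T_t(h)\big)^2\le4\big(t+n\,\mathtt{Dis}(h,h^*)\big). \tag{6}$$

For $g\in G_1$, define

$$\widetilde W(g)=\frac DK\min_{h\in G_0}\Big\{\frac{T_{21nr}(h)}{n\epsilon}+\frac{\widehat{\mathtt{Dis}}(h,g)}{4r}\Big\}+\frac D{K^{3/2}}\cdot\frac{T_{81nKr}(g)}{n\epsilon}.$$

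Suppose $S$ is good. By Lemma 7, none of these sums omits a nonzero term, and all teachers lie in $G_0$. So $\widetilde W=W$ on $G_1$.

**Step 2: Each weight is concentrated.** Fix $g\in G_1$ and an arbitrary $S$. To bound $\widetilde W^{(i)}(g)$ from above, use the $h$ that attains the minimum for $S$. This $h$ does not depend on $z_i'$. By (6) and $(a+b)^2\le2a^2+2b^2$,

$$\sum_i\mathbb E'\big(\widetilde W^{(i)}(g)-\widetilde W(g)\big)_+^2\le\frac{8D^2}{n^2\epsilon^2}\Big(\frac{31nr}{K^2}+\frac{121nKr}{K^3}\Big)=\frac{1216\,D^2r}{nK^2\epsilon^2}.$$

By (4), this is at most $\sigma^2$ with $\sigma=\rho/20$.

Put $w_g=e^{-\widetilde W(g)}$ and $\bar w_g=\mathbb E_S w_g$. Since $1-e^{-a}\le a$,

$$\big(w_g-w_g^{(i)}\big)_+\le w_g\big(\widetilde W^{(i)}(g)-\widetilde W(g)\big)_+ .$$

The Efron–Stein inequality (Lemma 17) now gives

$$\mathrm{Var}(w_g)\le\sigma^2\,\mathbb Ew_g^2=\sigma^2\big(\mathrm{Var}(w_g)+\bar w_g^2\big).$$

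Hence $\mathbb E|w_g-\bar w_g|\le2\sigma\bar w_g$.

**Step 3: Normalization.** Let $\widetilde P_S=w/\|w\|_1$ and $\bar P=\bar w/\|\bar w\|_1$, both supported on $G_1$. Then

$$\mathrm{TV}(\widetilde P_S,\bar P)\le\|w-\bar w\|_1/\|\bar w\|_1,$$

and the right side has expectation at most $2\sigma$. When $S$ is good, $\widetilde P_S=P_S(\cdot\mid G_1)$, which is within $\gamma$ of $P_S$ by Lemma 8. Samples that are not good contribute at most another $\gamma$. ∎

*Proof of Proposition 6.* For good $U$, Lemma 9 gives $\mathbb E\,\mathrm{TV}(P_S,P_{S'})\le\rho/5+4\gamma$. By Lemma 2, the two outputs differ with overall probability at most $2\rho/5+9\gamma\le\rho$.

By Lemma 8, the output lies in $G_1$ with probability at least $1-3\gamma\ge1-\beta$. Every $g\in G_1$ has $\mathcal E(g)\le7K^{3/2}\epsilon$ and $\mathcal E(g)\le\mathtt{Dis}(g,h^*)\le40Kr$. ∎

*Proof of Theorem 4.* Condition (3) always holds with $r=1$. Under TNC it also holds with $r=\eta\epsilon^\tau$ for any $\epsilon>0$, because $a^\tau\le1+a$ for $a\ge0$.

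Let $\bar Q=\sqrt D/\rho$ and $\bar\epsilon=(C_1\eta D/n)^{1/(2-\tau)}$. Each row below satisfies (3) and (4).

| $K$ | $\epsilon$ | $r$ | Terms of (2) obtained |
|---|---|---|---|
| $1$ | $\bar Q\sqrt{C_1D/n}$ | $1$ | first and second |
| $1$ | $\bar Q^{2/(2-\tau)}\bar\epsilon$ | $\eta\epsilon^\tau$ | third |
| $\bar Q$ | $\bar\epsilon$ | $\eta\epsilon^\tau$ | fourth and fifth |

Choose the row that minimizes $\min\{K^{3/2}\epsilon,Kr\}$. If $\epsilon\le1$, then $\epsilon\le r$ and Proposition 6 applies. Otherwise this minimum is at least $1$, and returning a fixed member of $\mathcal H$ suffices. ∎

**Remark 10 (Why $2/3$).** With $r=\eta\epsilon^\tau$ and $1\le K\le\bar Q$, condition (4) permits $\epsilon\propto K^{-2/(2-\tau)}$. The bound $K^{3/2}\epsilon$ then decreases in $K$ exactly when $\tau>2/3$. Only in that range does it pay to keep the teachers much closer to $h^*$ than the students.

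### 4.2 Matching Lower Bounds

We next show that the transition at $\tau=2/3$, and every term of (2), is unavoidable.

**Theorem 11 (Lower bound).** Let $d\ge200$, $n\ge1$, $\tau\in(0,1]$, $\eta\ge4$ and $0<\rho\le1/100$. There are a finite class of VC dimension at most $d$ and a family of distributions with a common marginal, all satisfying classical $(\tau,\eta)$-TNC, such that the following holds. Any learner that uses $n$ labels and is $\rho$-replicable on the family has, on some member of the family, excess risk greater than

$$c\,\mathcal R(d)/\ln(d/\rho)$$

with probability greater than $1/100$. The learner may be improper and may know the marginal.

**The construction.** Set

$$k=\lfloor d/2\rfloor,\quad M=\Big\lfloor\frac1{20\rho}\Big\rfloor,\quad \ell=\Big\lfloor\frac{M\sqrt k}{10}\Big\rfloor,\quad L=4\ell,\quad n_0=\frac{30\,n\ln(e\ell)}k .$$

Then $\ell\ge M\ge5$, and $\ell$ is of order $Q$. Next set

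$$\kappa=\frac{1-\tau}\tau,\quad \nu=\min\Big\{\kappa,\frac12\Big\},\quad \eta_0=\frac\eta4,\quad \epsilon_0=\Big(\frac{\eta_0}{n_0}\Big)^{\frac1{2-\tau}},\quad r_0=\eta_0\epsilon_0^\tau,$$

$$p=\min\Big\{1,\ r_0\,\ell^{\frac{1+2\nu}{1+2\kappa}}\Big\},\qquad b=\min\Big\{1,\ \frac{\ell}{\sqrt{n_0p}}\Big\}.$$

The domain is $([k]\times\mathbb Z_L)\cup\{x_0\}$, that is, $k$ cycles and one extra point. The marginal spreads mass $p$ uniformly over the cycles. The remaining mass is on $x_0$, whose label is always $0$. For $1\le i\le\ell$, let

$$\psi_i=\frac14\Big(\eta_0^{-1/\tau}p^\kappa\Big(\frac i\ell\Big)^\nu+b\,\frac i\ell\Big)\in\Big(0,\frac12\Big].$$

The first summand enforces TNC. The second makes large errors costly while revealing little about small shifts. Let $s:\mathbb Z_L\to[-1/2,1/2]$ take the successive values

$$\psi_1,\dots,\psi_\ell,\ \psi_\ell,\dots,\psi_1,\ -\psi_1,\dots,-\psi_\ell,\ -\psi_\ell,\dots,-\psi_1 .$$

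For $\theta\in\mathbb Z_L^k$, define $\mathcal D_\theta$ by

$$\mathbb P\big(y=1\mid x=(j,t)\big)=\frac{1+s(t-\theta_j)}2 .$$

Its Bayes classifier $h_\theta$ is the indicator of one half of each cycle. Half-cycles are cut out by homogeneous halfplanes, so they have VC dimension at most $2$. Thus $\mathcal H=\{h_\theta\}$ has VC dimension at most $2k\le d$.

Call a classifier *accurate for $\theta$* if its excess risk under $\mathcal D_\theta$ is at most $pb/3000$. The next three lemmas are proved in Appendix A.

**Lemma 12 (Properties of the family).**

(a) Every $\mathcal D_\theta$ satisfies classical $(\tau,\eta)$-TNC.

(b) $pb\ge c\,\mathcal R(d)/\ln(d/\rho)$.

(c) If one classifier is accurate for both $\theta$ and $\theta^0$, then

$$\sum_{j=1}^k\Big(1-\cos\frac{2\pi(\theta_j-\theta_j^0)}L\Big)\le\frac k{16}. \tag{7}$$

(d) The laws of one example from cycle $j$ under $\theta_j$ and under $\theta_j+1$ have Kullback–Leibler divergence at most $k/(45np)$.

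**Lemma 13 (A shift the sample cannot detect).** There are jointly distributed $\theta$, $S$, $V\in\{-1,0,1\}^k$ and $q\in[0,1/2]^k$ with these properties.

(a) $\theta$ is uniform, and $S\sim\mathcal D_\theta^n$ given $\theta$. The pair $(\theta+V,S)$ has the same law as $(\theta,S)$.

(b) $\theta$ is independent of $(V,q)$. Given $q$, the $V_j$ are independent, and $V_j$ takes each of the values $\pm1$ with probability $q_j/2$.

(c) With probability at least $0.9$, $\sum_jq_j\ge k/8$.

**Lemma 14 (Repeated shifts leave small sets).** Condition on a value of $q$ with $\sum_jq_j\ge k/8$. Suppose that every member of $Z\subseteq\mathbb Z_L^k$ satisfies (7) for a common $\theta^0$. Then

$$\mathbb P(\theta\in Z,\ \theta+MV\in Z)\le e^{-1}\,\mathbb P(\theta\in Z).$$

*Proof of Theorem 11.* By Lemma 12(a) and (b), it suffices to rule out a learner $\mathcal A$ that, on every $\mathcal D_\theta$, is $\rho$-replicable and accurate with probability at least $0.99$.

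The law of $\xi$ does not depend on $\theta$. Draw $\xi$ independently of the variables in Lemma 13. Given $\xi$, let $f_\theta$ be a most likely output under $\mathcal D_\theta$. The collision probability of a distribution is at most its largest mass. Therefore

$$\mathbb P\big(\mathcal A(S;\xi)\ne f_\theta\big)\le\rho .$$

In particular, $f_\theta$ fails to be accurate for $\theta$ with probability at most $0.02$.

By Lemma 13(a), the same bound $\rho$ holds with $f_{\theta+V}$ in place of $f_\theta$. Hence $\mathbb P(f_\theta\ne f_{\theta+V})\le2\rho$. By Lemma 13(b), $(\theta+iV,V)$ has the law of $(\theta,V)$ for every integer $i$. A union bound over $M$ steps gives

$$\mathbb P(f_\theta\ne f_{\theta+MV})\le2M\rho\le0.1 .$$

Given $\xi$, define the disjoint sets

$$Z_f=\{\theta: f_\theta=f\text{ and }f\text{ is accurate for }\theta\}.$$

We have shown that $\theta$ and $\theta+MV$ lie in a common $Z_f$ with probability at least $1-0.1-2(0.02)=0.86$.

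On the other hand, Lemma 12(c) shows that Lemma 14 applies to every nonempty $Z_f$. Summing over $f$ and using Lemma 13(c), the same probability is at most $0.1+e^{-1}<0.5$. This is a contradiction. ∎

### 4.3 Replicability on Every Distribution

The definition of Hopkins et al. (2025) asks for replicability even on distributions where accuracy is not promised. The heavy-hitter amplification method of Impagliazzo et al. (2022) provides this. Appendix A gives the proof.

**Theorem 15.** Let $\rho,\beta\in(0,1/2)$, $J=\lceil\log_{10}(3/\beta)\rceil$ and $B=\lceil(60J/\rho)^2\rceil$. Let $\mathcal A$ be the learner of Theorem 4 with sample size $n$, replicability parameter $1/100$ and failure probability $\beta/(3JB)$.

There is a proper learner with $Bn$ labeled and $Jn$ shared unlabeled examples that is $\rho$-replicable on every distribution. Under $(\tau,\eta)$-TNC, it meets the excess risk bound of $\mathcal A$ with probability at least $1-\beta$.

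By Theorem 11, this is optimal up to logarithms for each fixed $\rho\le1/100$. For $\tau\le2/3$ it is also optimal in $\rho$. In that range the minimum in (2) is attained by one of the first three terms, which depend on $n$ and $\rho$ only through $n\rho^2$.

## 5 Conclusion

We determined, up to logarithmic factors, the minimax rate of replicable learning under Tsybakov noise with shared unlabeled data. For fixed accuracy and replicability, the exponent of the VC dimension rises from $3/2$ under bounded noise to $2$ at $\tau=2/3$, and stays there for heavier noise.

We have not determined the optimal dependence on small $\rho$ when $\tau>2/3$ and replicability is required outside the noise model. It also remains open whether these rates can be attained without knowing $(\tau,\eta)$, or with polynomially many calls to an empirical risk minimizer.

## Appendix A. Deferred Proofs

### A.1 Proof of Lemma 12

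We use the identities

$$r_0/n_0=\epsilon_0^2,\qquad r_0^{1+2\kappa}=\eta_0^{2/\tau}/n_0 . \tag{8}$$

The excess risk of a classifier $f$ is the integral of the margin $|2\mathbb E[y\mid x]-1|$ over the set where $f\ne h_\theta$.

**(a)** For each $i$, the points with margin $\psi_i$ have total mass $p/\ell$. Since $\nu\le\kappa$, we have $\psi_i\ge\frac14\eta_0^{-1/\tau}(pi/\ell)^\kappa$. The margin at $x_0$ is $1$. So the $t$-quantile of the margin is at least $\frac14\eta_0^{-1/\tau}t^\kappa$. If $\mathtt{Dis}(f,h_\theta)=a$, then

$$\mathcal E(f)\ge\frac14\eta_0^{-1/\tau}\int_0^at^\kappa\,dt=\frac\tau4\Big(\frac a{\eta_0}\Big)^{1/\tau}.$$

The function $(4/\tau)^\tau$ increases on $(0,1]$, so it is at most $4$. Hence $a\le\eta\,\mathcal E(f)^\tau$.

**(b)** We have $pb=\min\{p,\ \ell\sqrt{p/n_0}\}$. There are three cases.

- If $p=1$, then $pb=\min\{1,\ell/\sqrt{n_0}\}$.
- If $p<1$ and $\tau\ge2/3$, then $p=\ell r_0$. By (8), $pb=\min\{\ell r_0,\ \ell^{3/2}\epsilon_0\}$.
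- If $p<1$ and $\tau<2/3$, put $a=\ell^{2/(2-\tau)}\epsilon_0$. Then $p=\eta_0a^\tau$ and $\ell\sqrt{p/n_0}=a$. Since $p<1$, we have $a<1$ and so $p\ge a$. Thus $pb=a$.

In every case, $pb$ is at least the value of (2) with $(Q,d/n,\eta)$ replaced by $(\ell,1/n_0,\eta_0)$. These replacements lose constant factors in $Q$ and $\eta$, and a factor $O(\ln(d/\rho))$ in $d/n$. In each term of (2), the exponents of $Q$ and $\eta$ are at most $2$, and the exponent of $d/n$ is at most $1$. The claim follows.

**(c)** Suppose $f$ disagrees with $h_\theta$ on a fraction $a_j$ of cycle $j$. Since $\psi_i\ge bi/(4\ell)$,

$$\mathcal E(f)\ge\frac pk\sum_j\int_0^{a_j}\frac{bt}4\,dt=\frac{pb}{8k}\sum_ja_j^2 .$$

Accuracy gives $\sum_ja_j^2\le k/375$. The same holds for the fractions $a_j'$ defined by $\theta^0$.

Let $\delta_j$ be the cyclic distance between $\theta_j$ and $\theta_j^0$. The two half-cycles disagree on a fraction $2\delta_j/L$, which is at most $a_j+a_j'$. Therefore

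$$1-\cos\frac{2\pi\delta_j}L\le\frac{\pi^2}2\Big(\frac{2\delta_j}L\Big)^2\le\pi^2\big(a_j^2+a_j'^2\big).$$

The sum over $j$ is at most $2\pi^2k/375<k/16$.

**(d)** Put $A=\eta_0^{-1/\tau}p^\kappa\ell^{-\nu}$ and $\psi_0=0$. Since $0\le\nu\le1/2$,

$$0\le\psi_i-\psi_{i-1}\le\tfrac14\big(A\,i^{\nu-1}+b/\ell\big),\qquad\sum_{i\le\ell}i^{2\nu-2}\le\ln(e\ell).$$

The sequence $s$ has four monotone runs and two sign changes, so

$$\sum_{t\in\mathbb Z_L}\big(s(t)-s(t-1)\big)^2\le8\sum_{i=1}^\ell(\psi_i-\psi_{i-1})^2\le A^2\ln(e\ell)+\frac{b^2}\ell .$$

For $a,a'\in[-1/2,1/2]$, the divergence between Bernoulli laws with means $(1+a)/2$ and $(1+a')/2$ is at most $\frac43(a-a')^2$. Averaging over the $L=4\ell$ positions bounds the divergence in question by

$$\frac{\ln(e\ell)}3\Big(\frac{A^2}\ell+\frac{b^2}{\ell^2}\Big).$$

By (8) and the definition of $p$, we have $A^2/\ell\le1/(n_0p)$. By the definition of $b$, we have $b^2/\ell^2\le1/(n_0p)$. The divergence is thus at most $2\ln(e\ell)/(3n_0p)=k/(45np)$. ∎

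### A.2 Proof of Lemma 13

Draw $\phi\in\mathbb Z_L^k$ and $\omega\in\{0,1\}^k$ independently and uniformly. Put $\theta=\phi+\omega$ and draw $S\sim\mathcal D_\theta^n$. Let $\omega'$ be a fresh draw from the conditional law of $\omega$ given $(\phi,S)$, and put $V=\omega'-\omega$. Then $(\phi,\omega',S)$ has the law of $(\phi,\omega,S)$, which proves (a).

Let $I$ record which cycle, if any, contains each example. It is independent of $(\phi,\omega)$. Let $n_j$ be the number of examples in cycle $j$.

Given $(\phi,I)$, the likelihood factors over the cycles, so the pairs $(\omega_j,\omega_j')$ are independent. Let $P_0$ and $P_1$ be the laws of the examples in cycle $j$ when $\omega_j=0$ and $\omega_j=1$. Each of the events $V_j=1$ and $V_j=-1$ has probability $q_j/2$, where

$$q_j=\sum_z\frac{P_0(z)P_1(z)}{P_0(z)+P_1(z)}\in\Big[\frac{1-\mathrm{TV}(P_0,P_1)}2,\ \frac12\Big].$$

By rotation invariance, $q_j$ depends only on $n_j$. It determines the law of $(\omega_j,\omega_j')$, since both bits are uniform. Hence $\phi$ is independent of $(\omega,\omega',I)$. It follows that $\theta=\phi+\omega$ is uniform and independent of $(V,q)$, which proves (b).

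By Markov's inequality, $\sum_jn_j\le10np$ with probability at least $0.9$. On that event, at least half of the cycles have $n_j\le20np/k$. For each of these, Lemma 12(d) gives $\mathrm{KL}(P_0\|P_1)\le4/9$. Pinsker's inequality then gives $\mathrm{TV}(P_0,P_1)\le1/2$, so $q_j\ge1/4$. This proves (c). ∎

### A.3 Proof of Lemma 14

We use the Schur test. Let

$$c_j(\theta)=\cos\frac{2\pi(\theta_j-\theta^0_j)}L,\qquad\Psi(\theta)=\prod_j\big(2+c_j(\theta)\big)>0,\qquad\chi=1-\cos\frac{2\pi M}L .$$

Since $M\le L/2$ and $L\le0.4M\sqrt k$, we have $\chi\ge8M^2/L^2\ge50/k$.

The coordinates of $V$ are independent and symmetric. For fixed $\theta$, this gives

$$\frac{\mathbb E_V\Psi(\theta+MV)}{\Psi(\theta)}=\prod_j\Big(1-\chi q_j\frac{c_j}{2+c_j}\Big)\le\exp\Big(-\chi\sum_jq_j\frac{c_j}{2+c_j}\Big).$$

By concavity, $a/(2+a)\ge\frac13-\frac23(1-a)$ on $[-1,1]$. For $\theta\in Z$, the bound $q_j\le1/2$ and (7) then give

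$$\sum_jq_j\frac{c_j}{2+c_j}\ge\frac13\cdot\frac k8-\frac13\cdot\frac k{16}=\frac k{48}.$$

So the ratio above is at most $e^{-1}$ on $Z$.

The kernel $\Gamma(\theta,\theta')=\mathbb P_V(\theta+MV=\theta')$ is symmetric. Using $1\le\frac12(a+1/a)$ with $a=\Psi(\theta')/\Psi(\theta)$, we obtain

$$\sum_{\theta,\theta'\in Z}\Gamma(\theta,\theta')\le\sum_{\theta,\theta'\in Z}\Gamma(\theta,\theta')\frac{\Psi(\theta')}{\Psi(\theta)}\le e^{-1}|Z| .$$

Dividing by $L^k$ completes the proof. ∎

### A.4 Proof of Theorem 15

Take independent shared copies $\xi_1,\dots,\xi_J$ and independent shared thresholds $t_1,\dots,t_J$, uniform on $[0.6,0.7]$. Split the labeled sample into $B$ blocks of size $n$.

Let $p_j$ be the law of $\mathcal A(S;\xi_j)$ given $\xi_j$, and let $\hat p_j$ be the empirical law of its outputs on the blocks. Find the first $j$ for which some $g$ has $\hat p_j(g)\ge t_j$, and return that $g$, which is unique. If there is no such $j$, return a fixed member of $\mathcal H$.

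**Replicability.** Put $e_j=\|\hat p_j-p_j\|_\infty$. Then

$$\mathbb Ee_j\le\big(\mathbb E\|\hat p_j-p_j\|_2^2\big)^{1/2}\le B^{-1/2}.$$

Suppose that $e_j<0.1$ and that the sets $\{\hat p_j\ge t_j\}$ and $\{p_j\ge t_j\}$ differ at some $g$. Then $|p_j(g)-t_j|\le e_j$. So $p_j(g)>1/2$, and $g$ maximizes $p_j$. The two sets therefore differ with probability at most

$$\mathbb P(e_j\ge0.1)+\mathbb P\big(|t_j-\max_gp_j(g)|\le e_j\big)\le30B^{-1/2}.$$

The sets $\{p_j\ge t_j\}$ are common to both runs. A union bound over $j$ and the two runs bounds the mismatch probability by $60JB^{-1/2}\le\rho$.

**Accuracy.** Under TNC, $\mathbb E\max_gp_j(g)\ge\mathbb E\|p_j\|_2^2\ge0.99$. By Markov's inequality, $\max_gp_j(g)\ge0.9$ with probability at least $0.9$, independently for each $j$. Some $j$ has this property except with probability $10^{-J}\le\beta/3$.

For the first such $j$, Hoeffding's inequality gives $\max_g\hat p_j(g)\ge0.7$ except with probability $e^{-0.08B}\le\beta/3$. In that case the learner returns the output of one of the $JB$ runs of $\mathcal A$. All of these outputs meet the excess risk bound except with probability $\beta/3$. ∎

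## Appendix B. Technical Lemmas

**Lemma 16 (Standard deviation bounds).** Let $\gamma$ and $D$ be as in Theorem 4, and let $|U|=|S|=n$.

(a) With probability at least $1-\gamma$ over $U$, every $h\in\mathcal H$ satisfies

$$\mathtt{Dis}(h,h^*)\le2\widehat{\mathtt{Dis}}(h,h^*)+\frac{C_0D}n,\qquad\widehat{\mathtt{Dis}}(h,h^*)\le2\,\mathtt{Dis}(h,h^*)+\frac{C_0D}n .$$

(b) Given $U$, with probability at least $1-\gamma$ over $S$, every $h\in G$ satisfies

$$\big|\widehat{\mathtt{Err}}(h)-\widehat{\mathtt{Err}}(h^*)-\mathcal E(h)\big|\le C_0\Big(\sqrt{\frac{D\,\mathtt{Dis}(h,h^*)}n}+\frac Dn\Big)$$

and $N(h)\le2n\,\mathtt{Dis}(h,h^*)+C_0D$.

Part (a) is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al., 2005, Section 5.1), applied to the sets $\{x:h(x)\ne h^*(x)\}$. These sets have VC dimension at most $d$. Part (b) is Bernstein's inequality with a union bound over $G$. It uses $|G|\le(en/d)^d$ and $\mathbb E\Delta_h^2=\mathtt{Dis}(h,h^*)$.

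**Lemma 17 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $w$ be a square-integrable function of independent variables, and let $w^{(i)}$ be its value after the $i$th variable is resampled. Then

$$\mathrm{Var}(w)\le\sum_i\mathbb E\big(w-w^{(i)}\big)_+^2 .$$
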